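# Directional sum rules beyond Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum rule for directionally limiting subdifferentials is known in Asplund spaces. We prove it in any Banach space for two lower semicontinuous functions satisfying a metric qualification condition, which is automatic when one of them is directionally Lipschitzian. We assume that one function has asymptotically separable sets of Dini–Hadamard subgradients on separable subspaces, and that it satisfies a weak\* sequential compactness condition which always holds in separable spaces. Conversely, if a directionally Lipschitzian function satisfies the rule with every lower semicontinuous function, then its Fréchet subgradients have this separability property. This gives a characterization for continuous convex functions on any Banach space. On separable spaces, a mean value game characterizes all such directionally Lipschitzian functions, at a given point and in a given direction.

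**Keywords.** Asplund function; Directional subdifferential; Moderate subdifferential; Sum rule.

**2020 Mathematics Subject Classification.** 49J52, 49J50, 46B22.

## 1. Introduction

Clarke's generalized gradient [4] has a sum rule in every Banach space. The smaller limiting subdifferential has one in Asplund spaces, thanks to the fuzzy calculus of Ioffe and Fabian (see [7], [11], [17]). The same is true of its directional refinement, introduced in [9], [10]. The closing theorem of Penot's paper [19, Theorem 6.5] states that
$$\partial_{dirL}(f+g)(x)\subset\partial_{dirL}f(x)+\partial_{dirL}g(x)$$
when the space is Asplund, $f$ is lower semicontinuous (lsc) and $g$ is directionally Lipschitzian at $x$. Its proof treats one direction $u$ at a time and gives
$$\partial_L(f+g)(x;u)\subset\partial_Lf(x;u)+\partial_Lg(x;u).\tag{1.1}$$
Related rules appear in [14], in [1] for finite dimensions, and recently in [15, Theorem 2.13] for Asplund spaces. The class of spaces cannot be enlarged: any other space has a rough norm $g$, and (1.1) fails for $f=-g$. The extensions in [8] and [11] therefore change the subdifferential.

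We keep the subdifferential and move the assumption from the space to one of the functions.

1. In any Banach space, (1.1) holds under a metric qualification condition if one function is *D-Asplund* and has a sequential compactness property (K) (Theorem 4.3). The first notion is a separability condition on Dini–Hadamard subgradients. Both properties are automatic in Asplund spaces.
2. If $g$ is Lipschitzian in the direction $u$ and (1.1) holds for all lsc $f$, then $g$ satisfies the same separability condition for Fréchet subgradients (Theorem 5.2). For continuous convex $g$ this is an equivalence in every Banach space (Corollary 5.3).
3. On separable spaces we characterize all functions $g$, Lipschitzian in the direction $u$, for which (1.1) holds for all lsc $f$ (Theorem 5.5).

The case $u=0$, that of the usual limiting subdifferential, is included. For nonconvex functions on nonseparable spaces we obtain necessary conditions and sufficient conditions, but no characterization.

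The closest earlier notion is that of a convex Asplund function, due to Tang [23], whose terminology we borrow. Separable sets of derivatives also occur in [13]. Our main proof combines a dyadic tree in the manner of Stegall [22] with successive perturbations in the manner of Borwein and Preiss [3].

Throughout, $X\neq\{0\}$ is a real Banach space and functions take values in $\mathbb R\cup\{+\infty\}$. Open and closed balls are denoted by $B(z,r)$ and $B[z,r]$. A space is Asplund if and only if its separable subspaces have separable duals [20]. We use Ekeland's principle [20] in the following form. If $\varphi$ is lsc and bounded below on a closed set $C$, finite at $y\in C$, and if $\lambda>0$, then some $y'\in C$ satisfies $\varphi(y')+\lambda\|y'-y\|\le\varphi(y)$ and minimizes $\varphi+\lambda\|\cdot-y'\|$ on $C$. We call $y'$ a *$\lambda$-Ekeland point issued from $y$*.

## 2. Asplund spaces versus Asplund functions

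Let $f$ be finite at $z$ and let $\varepsilon\ge0$. The set $\partial^\varepsilon f(z)$ consists of the $z^*\in X^*$ such that
$$f(z+h)\ge f(z)+\langle z^*,h\rangle-\varepsilon\|h\|-o(\|h\|),$$
and $\partial_F:=\partial^0$. The Dini–Hadamard subdifferential $\partial_Df(z)$ consists of the $z^*$ such that
$$\langle z^*,v\rangle\le\liminf_{(t,v')\to(0_+,v)}t^{-1}(f(z+tv')-f(z))\qquad\forall v\in X.$$
These sets are empty where $f=+\infty$. For $g$ Lipschitzian near $z$, we write $g^\circ(z,\cdot)$ for the Clarke derivative. The moderate subdifferential $\partial_Mg(z)$ [16] is the set of linear minorants of the continuous sublinear function
$$g^\Diamond(z,v):=\sup_{w\in X}\limsup_{t\to0_+}t^{-1}(g(z+tw+tv)-g(z+tw)).$$

Fix $x,u\in X$. For $\delta>0$ consider the open set
$$V_\delta:=\{x+tv:\ 0<t<\delta,\ \|v-u\|<\delta\}.$$
We write $x_n\to_ux$ if $x_n$ eventually lies in each $V_\delta$. Equivalently, $x_n=x+t_nu_n$ with $t_n\to0_+$ and $u_n\to u$. A function is *Lipschitzian at $(x,u)$* if it is Lipschitzian on some $V_\delta\cup\{x\}$.

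**Definition 2.1.** For $f$ finite at $x$, $\partial_Lf(x;u)$ is the set of weak\* limits of sequences $(x_n^*)$ such that
$$x_n^*\in\partial^{\varepsilon_n}f(x_n),\qquad\varepsilon_n\to0,\qquad x_n\to_ux,\qquad f(x_n)\to f(x).\tag{2.1}$$
We say that $f$ has *property (K)* at $(x,u)$ if every bounded sequence satisfying (2.1) has a weak\* convergent subsequence.

This is the subdifferential used in [15]. We set $\partial_{dirL}f(x):=\bigcup_{u\ne0}\partial_Lf(x;u)$. In [19] the latter object is introduced through epigraphs, but the proof of Theorem 6.5 there uses this sequential description, which we adopt. In Asplund spaces one may take $\varepsilon_n=0$ for lsc functions.

For $\nu>0$, call a set *$\nu$-separable* if it has no uncountable subset whose points are at mutual distances greater than $\nu$. A set is separable exactly when it is $\nu$-separable for all $\nu>0$.

A family of closed separable subspaces is *rich* [2] if every separable subspace lies in a member, and the closed union of an increasing sequence of members is a member. If $X$ is separable, $\{X\}$ is rich.

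**Definition 2.2.** A function $f$ is *$\nu$-Asplund* on an open set $U$ if, for all $Y$ in some rich family, the set
$$\bigcup_{z\in U\cap Y}\partial_D(f|_Y)(z)\subset Y^*$$
is $\nu$-separable. It is *D-Asplund* at $(x,u)$ if for every $\nu>0$ it is $\nu$-Asplund on some $V_\delta$. Replacing $\partial_D$ with $\partial_F$ defines *F-Asplund* functions.

Property (K) always holds when $X$ is separable. In other spaces the following standard tree argument can be used.

**Lemma 2.3.** *Let $(z_n^*)$ be bounded in $X^*$. Suppose that, for every separable subspace $Y$, the restrictions to $Y$ of its weak\* cluster points form a separable set. Then $(z_n^*)$ has a weak\* convergent subsequence.*

*Proof.* For an infinite set $I\subset\mathbb N$ put
$$o(I):=\sup_{\|e\|\le1}\Big(\limsup_{n\in I}\langle z_n^*,e\rangle-\liminf_{n\in I}\langle z_n^*,e\rangle\Big).$$
If every infinite set has infinite subsets with arbitrarily small $o$, a diagonal subsequence converges. Otherwise there are $\nu>0$ and an infinite set all of whose infinite subsets $I$ satisfy $o(I)>\nu$.

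In that case we choose inductively infinite sets $I_s$ and vectors $\|e_s\|\le1$, indexed by finite binary words, with $I_{s0},I_{s1}\subset I_s$ and $\langle z_n^*-z_m^*,e_s\rangle\ge\nu$ for $n\in I_{s0}$, $m\in I_{s1}$. Take a cluster point of a diagonal subsequence along each branch. Their restrictions to the span of the $e_s$ are at mutual distances at least $\nu$, a contradiction. □

Thus, on an Asplund space, every function is D-Asplund and has property (K). In general spaces, the moderate subdifferential provides a test.

**Proposition 2.4.** *A function $g$ Lipschitzian on $V:=V_\delta$ is D-Asplund at $(x,u)$ in each of the following cases.*

*(a) For every closed separable subspace $Y$, the set $\{z^*|_Y: z^*\in\partial_Mg(z),\ z\in V\cap Y\}$ is separable.*

*(b) $g=h\circ G$, where $Z$ is Asplund, $h:Z\to\mathbb R$ is Lipschitzian, and $G:V\to Z$ is Lipschitzian and Fréchet differentiable.*

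*Proof.* Let $Y$ be closed and separable and let $y^*\in\partial_D(g|_Y)(z)$. Since $y^*\le g^\Diamond(z,\cdot)$ on $Y$, it extends to an element of $\partial_Mg(z)$. This proves (a).

For (b), let $Z_0$ be the closed span of $G(V\cap Y)$ and let $A_z:=DG(z)|_Y:Y\to Z_0$. We have $\langle y^*,v\rangle\le\operatorname{Lip}(h)\|A_zv\|$, so $y^*=q\circ A_z$ for some $q$ in the separable space $Z_0^*$. If the differentiability estimate with error $\varepsilon\|v\|$ holds for $\|v\|\le1/n$ at both $z$ and $z'$, then
$$\|A_z-A_{z'}\|\le2\varepsilon+2n\operatorname{Lip}(G)\|z-z'\|.$$
Hence the operators $A_z$ also form a separable set. □

**Example.** The definition does not force the limiting or the Clarke subdifferential to be separable. Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $[1,2]$, with $\chi(3/2)=1$. On $\ell^1$, with basis $e_0,e_1,\dots$, put
$$g(\xi):=\sum_{n\ge1}\chi(2^n\xi_0)\min(4^{-n},|\xi_1|+\dots+|\xi_n|).$$
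This function is Lipschitzian. Where $\xi_0>0$ it depends locally on finitely many coordinates, so it is D-Asplund at $(0,e_0)$. Yet $\partial_Fg(\tfrac32 2^{-n}e_0)$ contains $\{0\}\times[-1,1]^n\times\{0\}$. Thus $\partial_Lg(0;e_0)$ contains the unit ball of a hyperplane of $\ell^\infty$.

## 3. A fuzzy sum rule

**Theorem 3.1.** *Let $U\subset X$ be open, let $a$ be Lipschitzian on $U$, and let $b$ be lsc and $\nu$-Asplund on $U$. Let $\bar x\in U$, $x^*\in\partial^\varepsilon(a+b)(\bar x)$ and $\gamma>0$. Then there are $m,z\in B(\bar x,\gamma)$ such that $|b(z)-b(\bar x)|\le\gamma$ and*
$$x^*\in\partial^\eta a(m)+\partial^\eta b(z),\qquad\eta:=\varepsilon+\nu+4\gamma.$$

No smooth norm is available to decouple $a$ and $b$, so we decouple them along finite-dimensional subspaces only. If the conclusion fails, each such decoupling can be refined in two ways. The branches of the resulting tree produce too many Dini–Hadamard subgradients of $b$.

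Subtracting $x^*$ from $a$, we assume $x^*=0$. Choose $B:=B[\bar x,R]\subset U$ on which $a+b+(\varepsilon+\gamma)\|\cdot-\bar x\|$ is minimal at $\bar x$. Let $L>0$ be a Lipschitz rate of $a$. Outside $B$, redefine $b$ as $+\infty$ and $a$ as $\inf_{y\in B}(a(y)+L\|\cdot-y\|)$. Then
$$\Phi(m,w):=a(m)+b(m+w)$$
is lsc and bounded below on $X\times X$, and its sublevel sets are bounded.

A *node* is a tuple $c=(F,\rho,\theta,m,w)$ with the following properties:

- $F$ is a finite-dimensional subspace;
- $\rho,\theta:X\to\mathbb R$ are Lipschitzian and bounded below, and $\theta$ is of class $C^1$;
- $(m,w)$ minimizes $\Psi(m',w'):=\Phi(m',w')+\rho(m')+\theta(w')$ on $X\times F$, and every minimizing sequence converges to it.

With a node we associate $p_c:=-D\theta(w)$ and
$$W(h):=\inf\{\Psi(m',w'):\ m'\in X,\ w'\in h+F\}.$$
For $C:=L+\operatorname{Lip}\rho+\operatorname{Lip}\theta$ we have
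$$\Psi(m'-h,w'+h)\le\Psi(m',w')+C\|h\|.\tag{3.1}$$
So $W$ is finite and $C$-Lipschitzian. It is also bounded below and constant on translates of $F$, and $W(0)=\Psi(m,w)$.

A node $(\hat F,\hat\rho,\hat\theta,\hat m,\hat w)$ is a *$\delta$-successor* of $c$ if $F\subset\hat F$, the function $\hat\rho-\rho$ is $\delta$-Lipschitzian, $\hat\theta-\theta$ is $\delta$-Lipschitzian on each translate of $F$, and
$$\|\hat m-m\|+\|\hat w-w\|\le\delta,\qquad\Phi(\hat m,\hat w)\le\Phi(m,w)+\delta.\tag{3.2}$$

**Lemma 3.2 (Splitting).** *Let $\tau,\delta>0$ and let $c$ be a node with $\partial^\tau W(0)=\varnothing$. There are a unit vector $e$ and a finite-dimensional subspace $G_0\supset F\cup\{e\}$ with the following property. For every finite-dimensional $G\supset G_0$, the node $c$ has $\delta$-successors $c_0,c_1$ with subspace $G$ such that*
$$\langle p_{c_0}-p_{c_1},e\rangle>\tau-4\delta.$$

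*Proof.* If $d(w_j,F)\to0$ and $\limsup\Psi(m_j,w_j)\le W(0)$, then (3.1) yields a minimizing sequence in $X\times F$ at vanishing distance from $(m_j,w_j)$. Hence $(m_j,w_j)\to(m,w)$ and $\limsup\Phi(m_j,w_j)\le\Phi(m,w)$. So there is $r>0$ such that
$$d(\hat w,F)<r,\qquad\Psi(\hat m,\hat w)<W(0)+Cr\tag{3.3}$$
imply (3.2) and $\|D\theta(\hat w)-D\theta(w)\|\le\delta$.

Let $q$ be a Clarke subgradient of $W$ at $0$. As $q\notin\partial^\tau W(0)$, there are a unit vector $e$ and $t\in(0,r)$ with $W(te)-W(0)<t(\langle q,e\rangle-\tau)$. Since $\langle q,e\rangle\le W^\circ(0,e)$, the mean slope of $W$ on some segment $[h,h+t'e]\subset B(0,r)$ exceeds its mean slope on $[0,te]$ by more than $\tau$.

Put $G_0:=F+\operatorname{span}\{e,h\}$ and let $G\supset G_0$. By the theorems of Rademacher and Fubini, $W|_G$ has derivatives $q_0,q_1$ at points $k_0,k_1\in G\cap B(0,r)$ with $\langle q_0-q_1,e\rangle>\tau$.

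Fix $i\in\{0,1\}$ and view $W$ as a function on $G/F$. By [21, Proposition 8.5], near $k_i$ it has a $C^1$ minorant $\phi$ which equals it only at $k_i$ and satisfies $D\phi(k_i)=q_i$. Take a smooth cutoff $\zeta$ with values in $[0,1]$, compactly supported in that neighborhood and equal to $1$ near $k_i$. Put
$$\omega:=-\zeta\phi+(1-\zeta)(1-\inf W).$$
Then $W+\omega$ is nonnegative on $G/F$, vanishes only at $k_i$, and is at least $1$ outside a compact set. Using a continuous projection $P:X\to G$, we regard $\omega$ as a bounded Lipschitzian $C^1$ function on $X$, constant on translates of $F$.

The infimum of $\Psi_1(m',w'):=\Psi(m',w')+\omega(w')$ on $X\times G$ is $0$. Along a minimizing sequence, $(W+\omega)(w_j)\to0$. Therefore
$$d(w_j-k_i,F)\to0,\qquad\Psi(m_j,w_j)\to W(k_i)<W(0)+Cr,\qquad D\omega(w_j)e\to-\langle q_i,e\rangle.$$
So for some $\lambda>0$, every $(\hat m,\hat w)\in X\times G$ with $\Psi_1(\hat m,\hat w)\le\lambda$ satisfies (3.3) and $|D\omega(\hat w)e+\langle q_i,e\rangle|\le\delta$.

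Since sublevel sets are bounded and $G$ is finite-dimensional, $\mu:=\inf_{w'\in G}\Psi_1(\cdot,w')$ is lsc, and this infimum is attained. Choose a $(\delta/2)$-Ekeland point $\hat m$ of $\mu$ with $\mu(\hat m)\le\lambda$, and then $\hat w\in G$ with $\Psi_1(\hat m,\hat w)=\mu(\hat m)$.

Let $|\cdot|$ be a Euclidean norm on $G$. Let $\beta$ be a positive multiple of $|\cdot|^2/(1+|\cdot|^2)$ which is $\delta$-Lipschitzian for $\|\cdot\|$. Set
$$\hat\rho:=\rho+\delta\|\cdot-\hat m\|,\qquad\hat\theta:=\theta+\omega+\beta(P(\cdot)-\hat w).$$
On $X\times G$, the corresponding function $\hat\Psi$ satisfies
$$\hat\Psi(m',w')-\hat\Psi(\hat m,\hat w)\ge\tfrac\delta2\|m'-\hat m\|+\beta(w'-\hat w).$$
Thus $c_i:=(G,\hat\rho,\hat\theta,\hat m,\hat w)$ is a node and a $\delta$-successor of $c$. Finally $|\langle p_{c_i}-p_c,e\rangle-\langle q_i,e\rangle|\le2\delta$, which gives the result. □

*Proof of Theorem 3.1.* Put $\tau:=\nu+\gamma$ and $\ell:=\varepsilon+3\gamma$. Choose $0<\alpha<\min(R,\gamma/4)$ such that $(L+1)\alpha\le\gamma$ and $b\ge b(\bar x)-\gamma$ on $B[\bar x,\alpha]$. Call a node *close* if $\rho$ is $\ell$-Lipschitzian and
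$$\|m-\bar x\|+\|w\|\le\alpha,\qquad\Phi(m,w)\le\Phi(\bar x,0)+\alpha.$$
Then $m$ and $z:=m+w$ lie in $B[\bar x,\alpha]$, and $|b(z)-b(\bar x)|\le\gamma$.

*Step 1: a close node may give the conclusion.* Suppose that $q\in\partial^\tau W(0)$ for some close node $c$, and put $z^*:=q+p_c$. From $\Psi(m',w+h)\ge W(h)$ we get
$$\Phi(m',w+h)-\Phi(m,w)\ge\langle z^*,h\rangle-\tau\|h\|-\ell\|m'-m\|-o(\|h\|).$$
Taking $m'=m$ gives $z^*\in\partial^\tau b(z)$. Taking $m'=m-h$ gives $-z^*\in\partial^{\tau+\ell}a(m)$. Since $\tau+\ell=\eta$, we are done in this case. We now assume that $\partial^\tau W(0)=\varnothing$ for all close nodes, and seek a contradiction.

*Step 2: the tree.* Let $\mathcal R$ be a rich family as in Definition 2.2, and let $\alpha_k:=2^{-k}\alpha$. We construct close nodes $c_s$, indexed by finite binary words, with a common subspace $F_k$ for the words of length $k$. The root is
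$$(\{0\},\ (\varepsilon+2\gamma)\|\cdot-\bar x\|,\ 0,\ \bar x,\ 0).$$

Given level $k$, choose $0<r_k\le\alpha_k$, with $r_k\le r_{k-1}/2$ if $k\geq1$, such that
$$\|D\theta_s(w')-D\theta_s(w_s)\|\le\alpha_k\quad\text{whenever }|s|=k,\ \|w'-w_s\|\le2r_k.$$
Choose $Y_k\in\mathcal R$ containing the previous $Y_j$, the space $F_k$ and the points $m_s$ with $|s|=k$. Fix a dense sequence $(y_{k,j})_j$ in $Y_k$.

Apply Lemma 3.2 to each node of level $k$, with $\delta_k:=r_k/2$. Use one space $G=F_{k+1}$ containing all the spaces $G_0$ and all $y_{i,j}$ with $i,j\le k$. We obtain successors and unit vectors $e_s\in F_{k+1}$ with
$$\langle p_{c_{s0}}-p_{c_{s1}},e_s\rangle>\tau-2\alpha.\tag{3.4}$$
Since $\sum_{j\ge k}\delta_j\le r_k\le\alpha_k$, all the nodes are close. Moreover $Y:=\operatorname{cl}\bigcup F_k=\operatorname{cl}\bigcup Y_k$ belongs to $\mathcal R$.

*Step 3: the branches.* Fix an infinite branch $\sigma$ and index its data by their level. The points $z_n:=m_n+w_n$ converge to some $z_\sigma\in Y\cap B[\bar x,\alpha]$, where $b$ is finite by lower semicontinuity.

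For $n\ge k$, we have $\|w_n-w_k\|\le r_k$, and $\theta_n-\theta_k$ is $\alpha_k$-Lipschitzian on translates of $F_k$. Hence
$$\|(p_n-p_k)|_{F_k}\|\le2\alpha_k,\tag{3.5}$$
and for $v\in F_k$ with $\|v\|\le r_k$,
$$\theta_n(w_n+v)-\theta_n(w_n)\le-\langle p_k,v\rangle+2\alpha_k\|v\|.$$
Given $z\in X$, compare the values of $\Psi_n$ at $(m_n,w_n)$ and at $(z-w_n-v,w_n+v)$. This yields
$$b(z)\ge b(z_n)+\langle p_k,v\rangle-2\alpha_k\|v\|-(L+\ell)\|z-z_n-v\|.$$
Letting $n\to\infty$, we obtain
$$b(z)\ge b(z_\sigma)+\langle p_k,v\rangle-2\alpha_k\|v\|-(L+\ell)\|z-z_\sigma-v\|.\tag{3.6}$$

Taking $z=z_\sigma$ shows that $\|p_k|_{F_k}\|\le L+\ell+2\alpha_k$. By (3.5), $(p_n)$ converges pointwise on $\bigcup F_k$. The limit extends to some $p_\sigma\in Y^*$ with $\|(p_\sigma-p_k)|_{F_k}\|\le2\alpha_k$.

Let $v\in Y$ and choose $v_k\in F_k$ with $v_k\to v$. Apply (3.6) to the point $z_\sigma+tv'$ and the vector $tv_k$:
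$$\liminf_{(t,v')\to(0_+,v)}\frac{b(z_\sigma+tv')-b(z_\sigma)}t\ge\langle p_\sigma,v_k\rangle-4\alpha_k\|v_k\|-(L+\ell)\|v-v_k\|.$$
Letting $k\to\infty$ gives $p_\sigma\in\partial_D(b|_Y)(z_\sigma)$. As $z_\sigma$ is interior to $B$, this also holds for the original $b$.

If two branches $\sigma,\sigma'$ separate at $s$, evaluation at $e_s$ and (3.4) give $\|p_\sigma-p_{\sigma'}\|>\tau-4\alpha>\nu$. There are uncountably many branches, which contradicts $Y\in\mathcal R$. □

## 4. Directionally limiting subdifferentials of sums

We use a directional form of the usual metric qualification conditions (see [11], [18]).

**Definition 4.1.** Two functions $f,g$ finite at $x$ are *linearly coherent* at $(x,u)$ if there are $\delta,\kappa>0$ with the following properties. Their restrictions to $V_\delta\cup\{x\}$ are lsc. For all $y,z\in V_\delta$ with $f(y)<f(x)+\delta$ and $g(z)<g(x)+\delta$, some $w\in X$ satisfies
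$$\|w-y\|+\|w-z\|\le\kappa\|y-z\|,\qquad(f+g)(w)\le f(y)+g(z)+\kappa\|y-z\|.$$

This holds, with $w=y$, when $f$ is lsc and $g$ is Lipschitzian at $(x,u)$. The classical device of infimal convolution allows us to replace $f$ with Lipschitzian functions.

**Lemma 4.2.** *Let $f,g$ be linearly coherent at $(x,u)$ and let $x^*\in\partial_L(f+g)(x;u)$. There are $x_n\to_ux$ with $g(x_n)\to g(x)$, numbers $\varepsilon_n\to0$ and $s_n>0$, functions $a_n$ on $X$ with a common Lipschitz rate, and $x_n^*\in\partial^{\varepsilon_n}(a_n+g)(x_n)$ converging weak\* to $x^*$, such that the following holds. If, along a subsequence,*
$$m_n\in B(x_n,s_n),\qquad\eta_n\to0,\qquad y_n^*\in\partial^{\eta_n}a_n(m_n),\qquad y_n^*\xrightarrow{w^*}y^*,$$
*then $y^*\in\partial_Lf(x;u)$.*

*Proof.* Take $x_n=x+t_nu_n$ and $x_n^*\in\partial^{\varepsilon_n/2}(f+g)(x_n)$ as in Definition 2.1, with $0<\varepsilon_n\le1$. Lower semicontinuity gives $f(x_n)\to f(x)$ and $g(x_n)\to g(x)$. We may assume that $x_n\in V_\delta$, $f(x_n)<f(x)+\delta/2$ and $g(x_n)<g(x)+\delta/2$. Put $M:=\kappa(2+\sup_n\|x_n^*\|)$.

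For $y,z$ in a small closed ball $B_n\subset V_\delta$ centered at $x_n$, we claim that
$$f(y)+g(z)+M\|y-z\|\ge(f+g)(x_n)+\langle x_n^*,z-x_n\rangle-\varepsilon_n\|z-x_n\|.\tag{4.1}$$
If $f(y)\ge f(x)+\delta$ or $g(z)\ge g(x)+\delta$, this follows from the lower semicontinuity of the other function at $x_n$. Otherwise, apply the subgradient inequality for $f+g$ at the point $w$ of Definition 4.1.

Put $a_n(m):=\inf_{y\in B_n}(f(y)+(M+1)\|y-m\|)$. Taking $z=x_n$ in (4.1) gives $f\ge f(x_n)-M\|\cdot-x_n\|$ on $B_n$. Hence $a_n$ is $(M+1)$-Lipschitzian and $a_n(x_n)=f(x_n)$. By (4.1), $x_n^*\in\partial^{\varepsilon_n}(a_n+g)(x_n)$.

Fix $n$ and put $\gamma:=t_n^2$. Every minimizing sequence $(y_j)$ for $a_n(m)$ satisfies
$$\limsup_j\|y_j-m\|\le(2M+1)\|m-x_n\|,\qquad\limsup_jf(y_j)\le f(x_n)+(M+1)\|m-x_n\|.$$
Choose $s_n$ so small that, for $m\in B(x_n,s_n)$, such a sequence eventually lies in the concentric ball of half the radius of $B_n$ and satisfies
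$$\|y_j-x_n\|<\gamma,\qquad|f(y_j)-f(x_n)|<\gamma.\tag{4.2}$$

Let $y^*\in\partial^\eta a_n(m)$ for such an $m$. For small $h$ we have $a_n(m+h)\le f(y_j+h)+(M+1)\|y_j-m\|$. So, on a small closed ball independent of $j$, the point $0$ minimizes
$$h\mapsto f(y_j+h)-\langle y^*,h\rangle+(\eta+\gamma)\|h\|$$
up to an error tending to $0$. Its $\gamma$-Ekeland points $h_j$ issued from $0$ therefore tend to $0$, and $f(y_j+h_j)\le f(y_j)+\langle y^*,h_j\rangle$.

Thus $(y_j+h_j)$ is again minimizing. For large $j$ it satisfies (4.2), and $y^*\in\partial^{\eta+2\gamma}f(y_j+h_j)$. Since $\gamma=t_n^2$, the last assertion follows. □

**Theorem 4.3 (Sum rule).** *Let $X$ be any Banach space and let $f,g$ be linearly coherent at $(x,u)$. If one of them is D-Asplund and has property (K) at $(x,u)$, then*
$$\partial_L(f+g)(x;u)\subset\partial_Lf(x;u)+\partial_Lg(x;u).$$

*Proof.* By symmetry we may assume that this function is $g$. Let $x^*\in\partial_L(f+g)(x;u)$ and take the data of Lemma 4.2, with $x_n=x+t_nu_n$. There are $\nu_n\to0_+$ such that, for large $n$, $g$ is lsc and $\nu_n$-Asplund near $x_n$.

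Theorem 3.1 with $\gamma=\min(s_n,t_n^2)$ gives $x_n^*=y_n^*+z_n^*$, where
$$y_n^*\in\partial^{\eta_n}a_n(m_n),\qquad z_n^*\in\partial^{\eta_n}g(z_n).$$
Here $\eta_n\to0$, $m_n\in B(x_n,s_n)$, $z_n\to_ux$ and $g(z_n)\to g(x)$. The common Lipschitz rate of the $a_n$ bounds $(y_n^*)$, hence also $(z_n^*)$. By (K), a subsequence of $(z_n^*)$ converges weak\* to some $z^*\in\partial_Lg(x;u)$. By Lemma 4.2, $x^*-z^*\in\partial_Lf(x;u)$. □

Taking $X$ Asplund and $g$ directionally Lipschitzian, and forming the union over $u\neq0$, we recover [19, Theorem 6.5].

**Example.** Property (K) cannot be omitted. On $\ell^\infty$, with $\chi$ as above and $\gamma_n(t):=4^{-n}\sin(4^nt)$, put
$$f(\xi):=\sum_{n\ge2}\chi(2^n\xi_0)\gamma_n(\xi_1-\xi_n),\qquad g(\xi):=\sum_{n\ge2}\chi(2^n\xi_0)\gamma_n(\xi_n).$$
Both functions are Lipschitzian and Fréchet differentiable, hence D-Asplund by Proposition 2.4(b). Where $2^{-n}\le\xi_0\le2^{1-n}$, their derivatives are within $O(2^{-n})$ of bounded multiples of $e_1^*-e_n^*$ and $e_n^*$ respectively. Both multiples equal $1$ at $\tfrac32 2^{-n}e_0$. No subsequence of $(e_n^*)$ converges weak\*. Hence $\partial_Lf(0;e_0)=\partial_Lg(0;e_0)=\{0\}$, whereas $e_1^*\in\partial_L(f+g)(0;e_0)$.

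Question 2 of [19] asks for a directional version of the formula $\partial_Cg=\overline{\operatorname{co}}^*\partial_Lg$. Here is one, in terms of support functions.

**Corollary 4.4.** *If $g$ is Lipschitzian, is D-Asplund and has property (K) at $(x,u)$, then for all $v\ne0$,*
$$\max\{\langle z^*,v\rangle:z^*\in\partial_Lg(x;u)\}=\lim_{\delta\to0_+}\sup_{z\in V_\delta}g^\circ(z,v).$$

*Proof.* Let $\lambda$ be the right-hand side and $L$ a Lipschitz rate of $g$. Clearly $\langle z^*,v\rangle\le\lambda$ on $\partial_Lg(x;u)$. By Lebesgue's theorem on lines, there are $x_n\to_ux$ such that $t\mapsto g(x_n+tv)$ has a derivative $\lambda_n$ at $0$, with $\lambda_n\to\lambda$.

Choose $x_n^*$ with $\|x_n^*\|\le L$ and $\langle x_n^*,v\rangle=\lambda_n$. For $a_n:=2L\,d(\cdot,x_n+\mathbb Rv)$ we have $x_n^*\in\partial_F(a_n+g)(x_n)$. Decompose $x_n^*=y_n^*+z_n^*$ by Theorem 3.1, as above. Since $a_n$ is constant along $v$, we have $\langle y_n^*,v\rangle\to0$. A weak\* limit of a subsequence of $(z_n^*)$ therefore attains $\lambda$. □

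## 5. Necessary conditions and characterizations

In this section $g$ is Lipschitzian at $(x,u)$, with rate $L$ on the sets $V_\delta$ under consideration. We call $g$ a *universal summand* at $(x,u)$ if (1.1) holds for every lsc $f$ finite at $x$. Although this property concerns a single point, it constrains $g$ throughout some $V_\delta$.

We need the theorem of Leach–Whitfield and John–Zizler [5, Theorem I.5.3]. It states that a non-Asplund space has an equivalent *rough* norm $N_0$: for some $c>0$ and all $w$,
$$\limsup_{h\to0}\|h\|^{-1}(N_0(w+h)+N_0(w-h)-2N_0(w))\ge c.$$

**Lemma 5.1.** *Let $g$ be a universal summand at $(x,u)$, let $\eta>0$, and let $S\supset\partial_Lg(x;u)$ be weak\* open. There is $\delta>0$ with the following property. If $B(z,r)\subset V_\delta$, if $\varphi$ is lsc on $B(z,r)$ and finite at $z$, and if $z$ minimizes $\varphi+g$ on this ball, then $\partial^\eta\varphi(y)$ meets $-S$ for some $y\in B(z,r)$.*

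*Proof.* Otherwise there are counterexamples $(z_n,r_n,\varphi_n)$ with $z_n\to_ux$ and $\varphi_n(z_n)=0$. We may decrease the radii $r_n$ at will. Note that $\varphi_n\ge-L\|\cdot-z_n\|$ on $B(z_n,r_n)$.

If $X$ is Asplund, Theorem 3.1 gives $z_n'\to_ux$, $y_n\in B(z_n,r_n)$ and $p_n\in\partial^{1/n}g(z_n')$ with $-p_n\in\partial^{1/n}\varphi_n(y_n)$. A subsequence of $(p_n)$ converges weak\* to a point of $\partial_Lg(x;u)$. It eventually lies in $S$, a contradiction.

Let $X$ be non-Asplund, and suppose first that $z_n\ne x$ for all $n$. By Baire's theorem, some $e^*$ of norm one has $\tau_n:=\langle e^*,z_n-x\rangle\ne0$ for all $n$. Passing to a subsequence, assume $|\tau_{n+1}|<|\tau_n|/4$ and $r_n\le|\tau_n|/2$.

The hyperplane $Z:=\ker e^*$ is not Asplund. Let $N_0$ be a rough norm on $Z$ and $P$ a continuous projection onto $Z$. Put $N:=C(N_0\circ P+|e^*|)$, with $C\ge1$ so large that $N\ge(L+2)\|\cdot\|$. Define
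$$\psi_n:=\min(\varphi_n,\ r_n-N(\cdot-z_n))\ \text{ on }B(z_n,r_n),\qquad\psi_n:=r_n-N(\cdot-z_n)\ \text{ elsewhere.}$$
The second term gives the minimum when $\|y-z_n\|\ge r_n/2$, so $\psi_n$ is lsc. Also $\psi_n\ge-N(\cdot-z_n)$.

The closed slabs $\Sigma_n:=\{y:|\langle e^*,y-z_n\rangle|\le r_n\}$ are disjoint and accumulate only on $x+Z$. Put $f:=\psi_n$ on $\Sigma_n$, $f:=-N(\cdot-x)$ on $x+Z$, and $f:=+\infty$ elsewhere. Then $f$ is lsc, $f(z_n)=f(x)=0$, and $f+g$ has a local minimum at each $z_n$. Hence $0\in\partial_L(f+g)(x;u)$.

Let $f(y)$ be finite. There are two possibilities.

- On $y+Z$, the function $f$ is majorized by a translate of $-N$ plus a constant, with equality at $y$. Roughness then gives $\partial^{c/3}f(y)=\varnothing$.
- For some $n$, $y\in B(z_n,r_n)$ and $f\le\varphi_n$ near $y$, with equality at $y$. Then $\partial^\eta f(y)\subset\partial^\eta\varphi_n(y)$.

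As $S$ is weak\* open, it follows that $\partial_Lf(x;u)$ misses $-S$. This contradicts (1.1).

It remains to treat the case where $z_n=x$ for infinitely many $n$. Then $u=0$, and the same argument applies with any $e^*$ of norm one and with $f:=\psi_n$ on all of $X$, for one such $n$. □

The minorant in the next proof is modelled on the classical construction of rough norms; compare also [23].

**Theorem 5.2.** *In any Banach space, a function which is Lipschitzian and a universal summand at $(x,u)$ is F-Asplund at $(x,u)$. One can use the family of all closed separable subspaces.*

*Proof.* Let $\nu>0$. Take $\delta$ from Lemma 5.1 with $S=X^*$ and $\eta=\nu/5$. Let $Y$ be closed and separable. Suppose there is an uncountable set $A$ of pairs $(z,z^*)$, with $z\in V_\delta\cap Y$ and $z^*\in\partial_F(g|_Y)(z)$, whose second components are at mutual distances greater than $\nu$. For $\alpha=(z,z^*)\in A$ and $w\in Y$ put
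$$\ell_\alpha(w):=g(z)+\langle z^*,w-z\rangle-\tfrac\nu8\|w-z\|.$$

Passing to an uncountable subset, we find $r>0$ such that $B(z,2r)\subset V_\delta$ and $\ell_\alpha\le g$ on $B(z,2r)\cap Y$ for all $\alpha$, the points $z$ being at mutual distances less than $r$. The product of $Y$ with the weak\* ball of radius $L$ in $Y^*$ is separable and metrizable. After removing countably many points, $A$ has no isolated point in this product.

The function $H:=\sup_\alpha\ell_\alpha$ is finite and Lipschitzian on $Y$. For a fixed $(z_0,z_0^*)\in A$, we have $H\le g$ on $B(z_0,r)\cap Y$ and $H(z_0)=g(z_0)$.

Let $w\in Y$ and $t>0$. Since $\alpha\mapsto\ell_\alpha(w)$ is continuous, two distinct pairs $\alpha_1,\alpha_2$ satisfy $\ell_{\alpha_i}(w)>H(w)-\nu t/8$. Choose a unit vector $e\in Y$ with $\langle z_1^*-z_2^*,e\rangle>\nu$. Then
$$H(w+te)+H(w-te)\ge\ell_{\alpha_1}(w+te)+\ell_{\alpha_2}(w-te)>2H(w)+\nu t/2.$$
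So the lsc function $\varphi$, equal to $-H$ on $Y$ and to $+\infty$ elsewhere, has $\partial^{\nu/5}\varphi=\varnothing$ everywhere. But $z_0$ minimizes $\varphi+g$ on $B(z_0,r)$, which contradicts Lemma 5.1. □

The converse is false. The function $g=-\|\cdot\|$ on $\ell^1$ has no $\varepsilon$-subgradients for $\varepsilon<1$. It is therefore F-Asplund, and (1.1) fails for $f=-g$. Under regularity assumptions, however, Theorems 4.3 and 5.2 match.

**Corollary 5.3.** *In each of the following cases, $g$ is a universal summand at $(x,u)$ if and only if it is D-Asplund at $(x,u)$.*

*(a) $X$ is separable, $g$ is Lipschitzian at $(x,u)$, and $\partial_Dg=\partial_Fg$ on some $V_\delta$.*

*(b) $X$ is any Banach space and $g:X\to\mathbb R$ is convex and continuous.*

*Proof.* Case (a) follows from the two theorems, with the rich family $\{X\}$. In case (b), $\partial_D$ and $\partial_F$ agree for every restriction of $g$. It remains to show that a convex D-Asplund function has property (K).

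Let $z_n^*\in\partial^{\varepsilon_n}g(z_n)$ satisfy (2.1), and let $z^*$ be a weak\* cluster point. By convexity,
$$g(w)\ge g(z_n)+\langle z_n^*,w-z_n\rangle-\varepsilon_n\|w-z_n\|\qquad\forall w\in X.$$
Hence $z^*\in\partial g(x)$. Taking $w=x$ also gives $\langle z^*,u\rangle\ge g'(x,u)$. So $x+tu$ minimizes $g-z^*$ up to an error $o(t)$.

Given $\nu>0$, take $V_\delta$ and a rich family as in Definition 2.2, and a member $Y$ containing $x$ and $u$. By the Brøndsted–Rockafellar theorem [20], $z^*|_Y$ is within $\nu$ of a subgradient of $g|_Y$ at a point within $o(t)/\nu$ of $x+tu$. That point lies in $V_\delta$ for small $t$.

The restrictions to $Y$ of the cluster points thus form a $3\nu$-separable set. This property passes to smaller subspaces, hence to all separable ones. Since $\nu$ is arbitrary, Lemma 2.3 applies. □

Without regularity, the exact condition is a mean value inequality in which each slope must be announced before the step is known. Games of a related kind occur in [6]. The use of the set of non-winning positions below is the stable bridge idea of differential games [12].

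**Definition 5.4.** Let $B(z,r)\subset V_\delta$, $S\subset X^*$ and $\varepsilon>0$. The game $\Gamma(z,r,S,\varepsilon)$ starts at $y_0:=z$. At $y_i$, the first player announces $p_i\in S$ and a length $0<\lambda_i<r-\|y_i-z\|$. The second player chooses $h_i$ with $\|h_i\|=\lambda_i$, and $y_{i+1}:=y_i+h_i$. The first player wins if, for some $n$,
$$g(y_n)-g(z)<\sum_{i<n}\big(\langle p_i,h_i\rangle+\varepsilon\|h_i\|\big).$$

**Theorem 5.5 (Characterization).** *Let $g$ be Lipschitzian at $(x,u)$. Consider the following assertions.*

*(a) $g$ is a universal summand at $(x,u)$.*

*(b) For every $\varepsilon>0$ and every weak\* open set $S\supset\partial_Lg(x;u)$, there is $\delta>0$ such that the first player has a winning strategy in $\Gamma(z,r,S,\varepsilon)$ whenever $B(z,r)\subset V_\delta$.*

*Then (a) implies (b). If $X$ is separable, they are equivalent.*

*Proof.* Describe a position by a pair $(y,t)\in B(z,r)\times\mathbb R$. The initial position is $(z,g(z))$, and a move adds $(h,\langle p,h\rangle+\varepsilon\|h\|)$. The first player wins on reaching $t>g(y)$.

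(a)⇒(b). Take $\delta$ from Lemma 5.1 with $\eta=\varepsilon/2$. Let $E$ be the set of positions from which the first player has no winning strategy, and suppose that $(z,g(z))\in E$. We have $t\le g(y)$ on $E$. From a position in $E$, every announcement has an answer leading to $E$. Put
$$T(y):=\sup\{t:(y,t)\in\operatorname{cl}E\},\qquad y\in B(z,r),$$
with $\sup\varnothing=-\infty$. Then $T$ is upper semicontinuous, $T\le g$ and $T(z)=g(z)$.

Lemma 5.1, applied to $-T$, gives $y\in B(z,r)$ with $T(y)$ finite, $p\in S$ and $0<\lambda<(r-\|y-z\|)/2$ such that
$$T(y+k)\le T(y)+\langle p,k\rangle+\tfrac34\varepsilon\|k\|\qquad\text{for }\|k\|\le2\lambda.$$
Take $(y_j,t_j)\in E$ converging to $(y,T(y))$, and answers $h_j$ to $(p,\lambda)$ which lead to $E$. For large $j$,
$$t_j+\langle p,h_j\rangle+\varepsilon\lambda\le T(y_j+h_j)\le T(y)+\langle p,y_j-y+h_j\rangle+\tfrac34\varepsilon\|y_j-y+h_j\|.$$
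In the limit, $\varepsilon\lambda\le\frac34\varepsilon\lambda$, which is absurd.

(b)⇒(a). Let $(d_i)$ be dense in $X$. Let $f$ be lsc, let $x^*\in\partial_L(f+g)(x;u)$, and take the data of Lemma 4.2. Fix $k\ge1$ and put $\varepsilon:=1/k$. Let $S_k$ be the set of $p\in X^*$ for which some $q\in\partial_Lg(x;u)$ satisfies $|\langle p-q,d_i\rangle|<1/k$ for all $i\le k$. Take $\delta$ from (b).

Choose $n=n_k$, increasing with $k$, such that $x_n\in V_\delta$ and $\varepsilon_n<\varepsilon$. Put $a:=a_n-x_n^*$. Choose $r\le s_n$ such that $x_n$ minimizes $a+g+\varepsilon\|\cdot-x_n\|$ on $B(x_n,r)\subset V_\delta$.

We claim that $-p_k\in\partial^{2\varepsilon}a(m)$ for some $p_k\in S_k$ and $m\in B(x_n,r)$. Suppose not. Let the second player answer $(p,\lambda)$ at $y$ with a $2\varepsilon$-Ekeland point $y+h$ of $a+p$ on $B[y,\lambda]$, issued from $y$. This point cannot be interior to the ball. So $\|h\|=\lambda$ and
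$$a(y+h)+\langle p,h\rangle+2\varepsilon\|h\|\le a(y).$$
Summing, we see that every position $(y,t)$ reached in $\Gamma(x_n,r,S_k,\varepsilon)$ satisfies
$$a(y)+t+\varepsilon\|y-x_n\|\le a(x_n)+g(x_n)\le a(y)+g(y)+\varepsilon\|y-x_n\|.$$
Thus the first player never wins, contrary to (b). The claim follows.

The sequence $(p_k)$ is bounded, because the functions $a_n-x_n^*$ have a common Lipschitz rate. Let $p$ be the weak\* limit of a subsequence. Lemma 4.2 gives $x^*-p\in\partial_Lf(x;u)$.

By the definition of $S_k$, there are $z_k\in V_{1/k}$ and $z_k^*\in\partial^{1/k}g(z_k)$ with $|\langle p_k-z_k^*,d_i\rangle|<1/k$ for $i\le k$. These $z_k^*$ are bounded, so they converge weak\* to $p$ along the same subsequence. Hence $p\in\partial_Lg(x;u)$. □

**Questions.**

1. For nonseparable $X$, does assertion (b) of Theorem 5.5 imply (a) when $g$ has property (K)?
2. For Lipschitzian functions on separable spaces, does Theorem 4.3 remain true if separability is required only of the set of Gâteaux derivatives?

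## References

[1] M. Benko, H. Gfrerer, J.V. Outrata, Calculus for directional limiting normal cones and subdifferentials, Set-Valued Var. Anal. 27 (2019) 713–745.

[2] J.M. Borwein, W.B. Moors, Separable determination of integrability and minimality of the Clarke subdifferential mapping, Proc. Amer. Math. Soc. 128 (2000) 215–221.

[3] J.M. Borwein, D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, Trans. Amer. Math. Soc. 303 (1987) 517–527.

[4] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[5] R. Deville, G. Godefroy, V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, Harlow, 1993.

[6] R. Deville, É. Matheron, Infinite games, Banach space geometry and the eikonal equation, Proc. London Math. Soc. 95 (2007) 49–68.

[7] M. Fabian, Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, Acta Univ. Carolin. Math. Phys. 30 (1989) 51–56.

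[8] M. Fabian, P.D. Loewen, B.S. Mordukhovich, Subdifferential calculus in Asplund generated spaces, J. Math. Anal. Appl. 322 (2006) 787–795.

[9] H. Gfrerer, On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs, Set-Valued Var. Anal. 21 (2013) 151–176.

[10] I. Ginchev, B.S. Mordukhovich, On directionally dependent subdifferentials, C. R. Acad. Bulgare Sci. 64 (2011) 497–508.

[11] A.D. Ioffe, Variational Analysis of Regular Mappings, Springer, Cham, 2017.

[12] N.N. Krasovskii, A.I. Subbotin, Game-Theoretical Control Problems, Springer, New York, 1988.

[13] J. Lindenstrauss, D. Preiss, On Fréchet differentiability of Lipschitz maps between Banach spaces, Ann. of Math. 157 (2003) 257–288.

[14] P. Long, B. Wang, X. Yang, Calculus of directional subdifferentials and coderivatives in Banach spaces, Positivity 21 (2017) 223–254.

[15] W. Mao, J.J. Ye, Directional subdifferentials of the value function in Asplund spaces, arXiv:2608.20241 (2026).

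[16] P. Michel, J.-P. Penot, A generalized derivative for calm and stable functions, Differential Integral Equations 5 (1992) 433–454.

[17] B.S. Mordukhovich, Y. Shao, Nonsmooth sequential analysis in Asplund spaces, Trans. Amer. Math. Soc. 348 (1996) 1235–1280.

[18] J.-P. Penot, Calculus Without Derivatives, Springer, New York, 2013.

[19] J.-P. Penot, Directional approaches in nonsmooth analysis, Commun. Optim. Theory 2024 (2024), Article 5.

[20] R.R. Phelps, Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.

[21] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[22] C. Stegall, The Radon–Nikodým property in conjugate Banach spaces, Trans. Amer. Math. Soc. 206 (1975) 213–223.

[23] W.-K. Tang, On Asplund functions, Comment. Math. Univ. Carolin. 40 (1999) 121–132.
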